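# Pointwise Gaussian Lower Bounds for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare generalized linear models of bounded variance with the Gaussian linear model on the same design. Once the Gaussian noise variance is reduced by a universal constant, every estimator in the generalized linear model is matched or beaten in prediction risk, at all parameter values simultaneously, by a Gaussian-model estimator. No factor is lost in the risk itself. Consequently, every Gaussian lower bound on minimax prediction risk, Bayes risk or regret transfers, for any design, parameter set and prior. We prove similar comparisons for mutual information and for error tails. For unconstrained parameters, we replace the spectral quantities in the bounds of Lee and Courtade by the rank of the design, with optimal constants.

## 1 Introduction

Let $M\in\mathbb R^{n\times d}$ be a fixed nonzero design matrix with rows $m_1,\dots,m_n$. In a generalized linear model (GLM) with parameter $\theta\in\mathbb R^d$, the observation $X\in\mathbb R^n$ has density

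$$f(x;\theta)=\prod_{i=1}^n g(x_i)\exp\left(\frac{x_i\langle m_i,\theta\rangle-\Phi(\langle m_i,\theta\rangle)}{s}\right)\tag{1}$$

with respect to a product measure $\lambda^{\otimes n}$. Here $\Phi:\mathbb R\to\mathbb R$ is the cumulant function and $s>0$ is a known dispersion. Our benchmark is the Gaussian linear model

$$Y=M\theta+\sqrt v\,Z,\qquad Z\sim\mathcal N(0,I_n).\tag{2}$$

For a nonempty set $\Theta\subseteq\mathbb R^d$, Lee and Courtade [1] study two measures of the difficulty of prediction.

1. The **minimax prediction risk** is
$$R(M,\Theta):=\inf_{\hat\theta}\sup_{\theta\in\Theta}\frac1n\mathbb E_\theta\|M\hat\theta-M\theta\|^2 .$$
2. The **entropic prediction risk** is
$$R_p(M,\Theta):=\inf_{\hat\theta}\sup_\pi\frac1n\sum_{i=1}^n\exp\big(2h(m_i^\top\theta\mid m_i^\top\hat\theta)\big).$$

Estimators take values in $\mathbb R^d$, $\pi$ ranges over priors on $\Theta$, and $h$ is differential entropy. Zero rows contribute zero. The Gaussian maximum entropy property gives $R\ge R_p/(2\pi e)$. We write $G(M,\Theta;v)$ for the minimax prediction risk in (2).

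A minimax bound constrains only the largest value of a risk function. We aim to constrain the whole function. The following form of the minimax theorem, proved in Section 4.1, reduces this to a Bayesian question. Write $\operatorname{mmse}(A\mid B):=\mathbb E\|A-\mathbb E[A\mid B]\|^2$.

**Lemma 1.** *Let $c>0$. Suppose that $\operatorname{mmse}(M\theta\mid X)\ge c\operatorname{mmse}(M\theta\mid Y)$ for every finitely supported prior. Then for each estimator $\hat\theta(X)$ there is an estimator $\tilde\theta(Y)$ such that*

$$\mathbb E_\theta\|M\hat\theta(X)-M\theta\|^2\ \ge\ c\,\mathbb E_\theta\|M\tilde\theta(Y)-M\theta\|^2\qquad\text{for all }\theta\in\mathbb R^d.\tag{3}$$

### 1.1 Contributions

1. We prove (3) with $c=1$ for every GLM of bounded variance, at the price of a universal factor in the noise level. We show that some such factor is necessary, and that no argument using only pairwise divergences can give $c=1$.
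2. We prove dimension-free comparisons for mutual information and for the distribution of the prediction error.
3. We give explicit bounds that improve the unconstrained and sparse bounds of [1] on every design. The unconstrained bounds are attained by the Gaussian family and by no other.

## 2 Main Results and Discussion

Norms are Euclidean and logarithms are natural. The letter $Z$, with any decoration, denotes a standard Gaussian variable or vector. Our only hypothesis is the one made in [1].

**Assumption:** $\Phi''\le L$ on $\mathbb R$, for some $L>0$.

If $\Phi''\equiv L$, then (1) is an affine image of (2) with $v=s/L$. We therefore measure the Gaussian noise in this unit and put

$$v=\tau s/L .$$

**Theorem 2.** *Define*
$$c(\tau):=\begin{cases}1,&0<\tau\le 1/5000,\\ 1-4\tau,&1/5000<\tau<1/4.\end{cases}$$
*For every design $M$ and every estimator $\hat\theta(X)$, there is an estimator $\tilde\theta(Y)$ satisfying (3) with $c=c(\tau)$. In particular, for every $\Theta\subseteq\mathbb R^d$,*

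$$R(M,\Theta)\ \ge\ G\Big(M,\Theta;\frac{s}{5000L}\Big),\tag{4}$$

*and the same inequality holds between the Bayes risks under every prior.*

The Gaussian model satisfies the Assumption. Hence no bound valid for the whole class can exceed $G(M,\Theta;s/L)$, and (4) is optimal for each pair $(M,\Theta)$ apart from the number 5000.

Our second result treats other losses.

**Theorem 3.** *(a) If $\tau\le1/31$, then $I(\theta;X)\le I(\theta;Y)$ for every prior.*

*(b) Let $0<\varepsilon\le1/4$ and $4\tau\le(1-\varepsilon)^3$. For every $\hat\theta(X)$ there is a $\tilde\theta(Y)$ such that, for all $\theta\in\mathbb R^d$ and $t\ge0$,*
$$\mathbb P_\theta\big(\|M\hat\theta-M\theta\|>t\big)\ \ge\ \varepsilon\,\mathbb P_\theta\big(\|M\tilde\theta-M\theta\|>6t/\varepsilon\big).$$

Integrating (b) in $t$ compares all moments of the prediction error. When $\theta$ is unconstrained, the minimax comparison needs no change of noise level.

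**Theorem 4.** *For every design,*
$$R(M,\mathbb R^d)\ \ge\ \frac{R_p(M,\mathbb R^d)}{2\pi e}\ \ge\ \frac sL\cdot\frac{\operatorname{rank}M}{n}.$$
*Both inequalities are equalities if $\Phi''\equiv L$. Otherwise the second is strict.*

**Corollary 5** (Star-shaped and sparse versions). *If $\Theta$ is star-shaped, then $R(M,\Theta)\ge G(M,\Theta;s/L)/16$. For $\Theta_k:=\{\theta:\|\theta\|_0\le k\}$, we also have*
$$R(M,\Theta_k)\ge\frac{R_p(M,\Theta_k)}{2\pi e}\ge\frac sL\cdot\frac{\min(k,\operatorname{rank}M)}n .$$

*Proof.* A star-shaped set contains a translate of $\sqrt\tau\,\Theta$ for $\tau\le1$. Thus $G(M,\Theta;\tau s/L)\ge\tau G(M,\Theta;s/L)$, and we apply Theorem 2 with $\tau=1/8$. For the second claim, apply Theorem 4 to $\min(k,\operatorname{rank}M)$ linearly independent columns. □

Two examples show the limits of Theorem 2.

**Proposition 6.** *(a) The infimum of $R(M,\Theta)/G(M,\Theta;s/L)$ over GLMs satisfying the Assumption and two-point sets $\Theta$ is zero, even for $n=d=1$.*

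*(b) Let $X_i=|\eta_i|+Z_i$ and $Y=\eta+\sqrt\tau Z'$. For every $\tau>0$ there are a dimension and a prior for which $\operatorname{mmse}(\eta\mid X)<\operatorname{mmse}(\eta\mid Y)$.*

By (a), the noise level has to change. In the model of (b), every pair of parameters is at least as hard to distinguish as it is from $\eta+Z$. So the case $c=1$ of Theorem 2 cannot follow from upper bounds on pairwise divergences alone. We do not know the smallest constant that can replace 5000.

### 2.1 Related Work

The result we improve is the following. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M^\top M$. Put $\Gamma_1=(\sum_j\lambda_j)^2/\sum_j\lambda_j^2$ and $\Gamma_2=\sum_j\lambda_d/\lambda_j$, with $\Gamma_2=0$ if $\lambda_d=0$.

**Theorem 7** (Theorem 3 of [1]). *Up to universal constants, $R(M,\mathbb R^d)\gtrsim\frac s{Ln}\max(\Gamma_1,\Gamma_2)$ and $R_p(M,\mathbb R^d)\gtrsim\frac s{Ln}\Gamma_1$.*

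Both $\Gamma_1$ and $\Gamma_2$ are at most $\operatorname{rank}M$. For $\lambda_j=2^{-j}$ they are at most 3, while the rank is $d$. The non-strict $L_2$ bound in Theorem 4 also follows from the van Trees inequality [8], or up to a constant from [2] after reparametrization. We claim no novelty for that part. The entropic bound follows the approach of Efroimovich [9].

For sparse models, the bounds of [5, 6] depend on restricted eigenvalues. Chen, Guntuboyina and Zhang [7] apply general Bayes risk bounds to GLMs with a Gaussian prior. The closest general result we know is due to Li, Yi and Neykov [3], who build on the Gaussian theory of [4]. They determine the minimax rate through local metric entropy when the natural parameters lie in a star-shaped subset of a cube. Their constants depend on the cube and the family. In that setting their work gives the first claim of Corollary 5 with such a constant.

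Theorem 2 goes further in three respects.

- **Arbitrary parameter sets.** It covers lattices, codes and other discrete sets. There the risk can be exponentially small and is not given by a local entropy fixed point.
- **Entire risk functions.** It covers every prior. It also transfers any Gaussian result stating that small risk at some parameters forces large risk at others.
- **Leading constant one.** We may subtract any benchmark $b(\theta)$ from both sides of (3). Lower bounds on regret therefore transfer even when the regret is far smaller than the risk.

Theorem 2 is not an instance of Blackwell's ordering of experiments [11]. For bounded $T$, the map $a\mapsto\mathbb E\,T(a+\sqrt vZ)$ extends to an entire function, whereas the logistic function has poles. Thus a logistic response cannot be generated from a Gaussian one at any noise level. Theorem 3(a) says that the Gaussian channel is nevertheless more capable, in the sense of [12].

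Several of our tools come from elsewhere. We use the I-MMSE identity [13], which has recently been applied to compare suprema of processes [14, 15]. Comparing two partial derivatives along a line is a device of Aizenman and Grimmett [16]. Randomized maps between noise models appear, in approximate form, in [19]. Section 3.3 uses a decoupling argument as in [17], and its constant 4 parallels the one for exponential weights in [18]. Theorem 3(b) uses a Vitali covering and Le Cam's method of estimating on a net.

### 2.2 Application to Sparse Models

The sparse bounds of [1] are at most of order $sk/(Ln)$, so they miss the cost of selecting the support. We recover that cost without any condition on the design. Let $\Pi_S$ be the projection onto the span of the columns indexed by $S$, and put $\delta_k:=\mathbb E\max_{|S|\le k}\|\Pi_SZ\|^2$.

**Proposition 8.** *For every design, $R(M,\Theta_k)\ge s\,\delta_k/(128Ln)$.*

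*Proof.* Theorem 1 of [15] states that any square-integrable $\eta$ coupled with $Z$ satisfies
$$\mathbb E\langle Z,\eta\rangle\le\sqrt2\int_0^\infty\operatorname{mmse}(\eta\mid u\eta+Z')\,du,$$
where $Z'$ is independent of $\eta$. Take $\eta=\Pi_SZ$ for a maximizing $S$. Then $\mathbb E\langle Z,\eta\rangle=\mathbb E\|\eta\|^2=\delta_k$. Since $\eta$ lies in the cone $M\Theta_k$, the integrand is at most $\min(\delta_k,G_1/u^2)$, where $G_1=nG(M,\Theta_k;1)$. Integrating gives $\delta_k\le8G_1$. Corollary 5 completes the proof. □

Let $\kappa_-$ and $\kappa_+$ be the extreme $2k$-sparse eigenvalues of $M^\top M$, with $k\le d$. The Sudakov–Fernique inequality, applied over $k$-sparse unit vectors, gives $\delta_k\gtrsim(\kappa_-/\kappa_+)\,k\log(ed/k)$. Also $\delta_k\ge\min(k,\operatorname{rank}M)$. Up to constants, Proposition 8 thus contains both the restricted eigenvalue bound of [5] and the sparse $L_2$ bound of [1].

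## 3 Key Points of Proofs of Main Theorems

We first generate $X$ exactly from Gaussian observations of $M\theta$ and of smooth functions of its coordinates. We then exchange the nonlinear observations for linear ones.

### 3.1 Preliminaries

Except in Sections 4.1, 4.4 and 4.5, we work with the rescaled predictor $\eta=\sqrt{L/s}\,M\theta$. Model (2) becomes $Y=\eta+\sqrt\tau Z$. Let $P_a$ denote the law of the response when the rescaled predictor equals $a$, whether scalar or vector. On $\{g>0\}$, the log-density $\ell_x(a)$ of one response is smooth in $a$ and satisfies

$$-1\le\ell_x''\le0,\qquad\mathbb E_a\ell_X'(a)=0,\qquad\mathbb E_a\ell_X'(a)^2\le1.\tag{5}$$

Taylor's formula and independence then give

$$\mathrm{KL}(P_a\|P_b)\le\|a-b\|^2/2.\tag{6}$$

**Lemma 9** (I-MMSE identity [13], applied conditionally). *If $\xi$ is bounded and $Z$ is independent of $(\xi,S)$, then*
$$\frac d{dt}I(\xi;\sqrt t\,\xi+Z\mid S)=\frac12\operatorname{mmse}(\xi\mid\sqrt t\,\xi+Z,\,S).$$

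Call a $C^2$ function $\psi:\mathbb R\to\mathbb R$ *tame* if $|\psi|\le1$, $|\psi'|\le1$ and $|\psi''|\le2$. We write $\varphi$ for the standard normal density.

### 3.2 Proof of Theorem 2 for $\tau\le1/5000$

The exact simulation is constructed in Section 4.2.

**Lemma 10.** *There are a Markov kernel $K$ and a jointly measurable family of tame functions $\psi_{x_1,x_2}$ with the following property for every $a\in\mathbb R$. Independently for $j=1,2$, draw $Y_j\sim\mathcal N(a,1/3)$ and $\tilde X_j\sim K(Y_j,\cdot)$. For an independent $Z$, output $\tilde X_1$ if $\psi_{\tilde X_1,\tilde X_2}(5a)+Z>0$, and output $\tilde X_2$ otherwise. Then the output has law $P_a$.*

The next inequality says that a Gaussian observation reveals little about a tame function of $\xi$ unless it also moves the posterior mean of $\xi$.

**Lemma 11.** *Let $\xi$ be real and finitely supported, and let $W=\xi+Z$ with $Z$ independent of $\xi$. For every tame $\psi$ and every $c\in\mathbb R$,*
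$$\mathbb E\big(\mathbb E[\psi(\xi)\mid W]-\psi(c)\big)^2\le175\;\mathbb E\big(\mathbb E[\xi\mid W]-c\big)^2 .$$

*Proof.* By translation, assume $c=0$. The density of $W$ is $A\varphi$, where $A(w)=\mathbb Ee^{w\xi-\xi^2/2}$. Write $\mathbb E_w$ for expectation given $W=w$. The function $\log A$ is convex, with derivative $\mu(w):=\mathbb E_w\xi$.

Let $\sigma=-1$ if $w\ge0$ and $\sigma=1$ otherwise. Put $w'=w+\sigma$ and $\alpha=A(w')/A(w)$. Then $\alpha\mu(w')=\mathbb E_w[\xi e^{\sigma\xi}]$. For every real $a$,
$$|\psi(a)-\psi(0)-\psi'(0)a|\le\min(2|a|,a^2)\le3|a|(1-e^{-|a|})\le3\sigma a(e^{\sigma a}-1).$$
Taking $\mathbb E_w$ gives
$$|\mathbb E_w\psi(\xi)-\psi(0)|\le4|\mu(w)|+3\alpha|\mu(w')| .$$
We claim that

$$|\mathbb E_w\psi(\xi)-\psi(0)|\le4|\mu(w)|+5\sqrt\alpha\,|\mu(w')|.\tag{7}$$

If $\alpha\le e$, this follows from $3\sqrt e<5$. If $\alpha>e$, convexity gives $|\mu(w')|\ge\log\alpha>1$, while the left side of (7) is at most 2.

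Next, $\varphi(w)\le\sqrt e\,\varphi(w')$, and $w\mapsto w'$ is a translation on each of two half-lines. Therefore
$$\int\alpha\,\mu(w')^2A(w)\varphi(w)\,dw=\int\mu(w')^2A(w')\varphi(w)\,dw\le2\sqrt e\;\mathbb E\mu(W)^2 .$$
Apply Minkowski's inequality to (7) and note that $\big(4+5\sqrt{2\sqrt e}\big)^2<175$. □

We now pass to vectors, whose coordinates may be arbitrarily dependent.

**Lemma 12.** *Let $\xi\in\mathbb R^n$ be finitely supported and independent of $Z$. Let $\Psi=(\psi_i(\xi_i))_{i\le n}$, where each $\psi_i$ is tame. Then*
$$\operatorname{mmse}(\xi\mid\Psi+Z)\ge\operatorname{mmse}(\xi\mid\sqrt{176}\,\xi+Z),\qquad I(\xi;\Psi+Z)\le I(\xi;\xi+Z).$$

*Proof.* With independent noises, set
$$W=\xi+Z^0,\qquad O=O_{t,p}=(\sqrt t\,\xi+Z^1,\ \sqrt p\,\Psi+Z^2).$$
Define $F(t,p)=I(\xi;W\mid O)=I(\xi;W,O)-I(\xi;O)$. The chain rule, Lemma 9 and the orthogonality of conditional expectations give
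$$-2\,\partial_tF=\mathbb E\big\|\mathbb E[\xi\mid W,O]-\mathbb E[\xi\mid O]\big\|^2,$$
$$-2\,\partial_pF=\mathbb E\big\|\mathbb E[\Psi\mid W,O]-\mathbb E[\Psi\mid O]\big\|^2 .$$
Since the support is finite, dominated convergence shows that $F$ and these derivatives are continuous on $[0,\infty)^2$.

Fix $i$ and let $c_i=\mathbb E[\xi_i\mid O]$. The noise $Z_i^0$ is independent of $\xi$, $O$ and $(W_j)_{j\ne i}$. So Lemma 11 applies conditionally on $O$ and $(W_j)_{j\ne i}$, and yields
$$\mathbb E\big(\mathbb E[\Psi_i\mid W,O]-\psi_i(c_i)\big)^2\le175\;\mathbb E\big(\mathbb E[\xi_i\mid W,O]-c_i\big)^2 .$$
Replacing $\psi_i(c_i)$ by the best $O$-measurable approximation $\mathbb E[\Psi_i\mid O]$ cannot increase the left side. Summing over $i$ gives $-\partial_pF\le-175\,\partial_tF$. Hence $u\mapsto F(175u,1-u)$ is nonincreasing on $[0,1]$.

By Lemma 9 and the monotonicity of the MMSE,
$$\begin{aligned}\operatorname{mmse}(\xi\mid\Psi+Z)&\ge2F(0,1)\ge2F(175,0)\\&=\int_{175}^{176}\operatorname{mmse}(\xi\mid\sqrt t\,\xi+Z)\,dt\ge\operatorname{mmse}(\xi\mid\sqrt{176}\,\xi+Z).\end{aligned}$$

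Finally, each $\psi_i$ is 1-Lipschitz, so $\operatorname{mmse}(\Psi\mid O)\le\operatorname{mmse}(\xi\mid O)$. By Lemma 9, $u\mapsto I(\xi;O_{u,1-u})$ is nondecreasing. This is the second claim. □

To prove the theorem, give $\eta$ a finitely supported prior. Apply Lemma 10 to each coordinate with independent randomness. Let $S$ collect all the variables $Y_j$ and $\tilde X_j$ that are drawn. Then $X$ is realized as a function of $(S,\Psi+Z)$, where $\Psi_i=\psi_i(5\eta_i)$ and the tame functions $\psi_i$ are determined by $S$.

Apply Lemma 12 to $\xi=5\eta$, conditionally on $S$. Since $25\cdot176=4400$,
$$\operatorname{mmse}(\eta\mid X)\ge\operatorname{mmse}(\eta\mid S,\Psi+Z)\ge\operatorname{mmse}(\eta\mid S,\sqrt{4400}\,\eta+Z).$$
The variable $S$ consists of two Gaussian observations of $\eta$, each of precision 3, together with a randomization of them. Precisions of independent Gaussian observations add. The right side therefore equals $\operatorname{mmse}(\eta\mid\sqrt{4406}\,\eta+Z)$, which is at least $\operatorname{mmse}(\eta\mid Y)$ for $\tau\le1/5000$. Lemma 1 finishes the proof. □

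### 3.3 Proof of Theorem 2 for $\tau<1/4$

A different argument, using only (6), handles larger noise. Let $\eta$ be finitely supported and $Y=\eta+\sqrt\tau Z$. Let $\eta'$ be a conditionally independent copy of $\eta$ given $Y$. Given these variables, draw $X\sim P_\eta$ and $X'\sim P_{\eta'}$ independently. Let $U$ and $U'$ be the values of the bounded function $x\mapsto\mathbb E[\eta\mid X=x]$ at $X$ and $X'$. Put
$$D=\operatorname{mmse}(\eta\mid Y),\qquad B=\operatorname{mmse}(U\mid Y),\qquad\gamma=\mathbb E\langle\eta-\mathbb E[\eta\mid Y],U\rangle .$$
Given $Y$, the pairs $(\eta,U)$ and $(\eta',U')$ are i.i.d. Hence
$$\mathbb E\|\eta'-\eta\|^2=2D,\qquad\mathbb E\|U'-U\|^2=2B,\qquad\mathbb E\langle Y-\eta,U'-U\rangle=\gamma .$$

Let $\mathbb P$ be the joint law of all these variables. Let $\mathbb Q$ be the law obtained by drawing $X'$ from $P_\eta$ instead. By (6), $\mathrm{KL}(\mathbb P\|\mathbb Q)\le D$. Under $\mathbb Q$, the vector $Z$ is independent of $\Delta=(U'-U)/(2\sqrt\tau)$, so $\mathbb E_{\mathbb Q}\exp(\langle Z,\Delta\rangle-\|\Delta\|^2/2)=1$. The Donsker–Varadhan inequality gives
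$$\frac{2\gamma-B}{4\tau}=\mathbb E_{\mathbb P}\Big[\langle Z,\Delta\rangle-\tfrac12\|\Delta\|^2\Big]\le D .$$
It follows that
$$\operatorname{mmse}(\eta\mid X)=\mathbb E\|\eta-U\|^2\ge\operatorname{mmse}(\eta-U\mid Y)=D-2\gamma+B\ge(1-4\tau)D .$$
Lemma 1 again applies. □

## Broader Impact

These results allow a limit on prediction accuracy to be proved once, under Gaussian noise, and then used for logistic, binomial and other responses of bounded variance. They assume a correctly specified model. They are not algorithms, since the estimator in Theorem 2 is obtained by compactness.

## 4 Appendix

### 4.1 Proof of Lemma 1

Let $\mathcal V$ be the column space of $M$. The left side of (3) depends only on $a=M\theta\in\mathcal V$; call it $r(a)$. We may assume that $\mathcal D=\{a:r(a)<\infty\}$ contains a point $a_0$. Let $\mathcal H$ be the Hilbert space of $\mathcal V$-valued functions that are square-integrable under $\mathcal N(a_0,vI)$. For $a\in\mathcal D$ and $\epsilon>0$, define
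$$C_{a,\epsilon}=\big\{T\in\mathcal H:\ \mathbb E\|T(a+\sqrt vZ)-a\|^2\le r(a)/c+\epsilon\big\}.$$
These sets are convex. They are closed by Fatou's lemma, because the Gaussian laws involved have the same null sets. So they are weakly closed, and the bounded set $C_{a_0,1}$ is weakly compact.

Take a finite set $\mathcal F\subseteq\mathcal D$ containing $a_0$. Consider the vectors in $\mathbb R^{\mathcal F}$ that dominate, coordinatewise, the risk vector of some $T\in\mathcal H$. They form a nonempty, convex, upward closed set. Suppose that $(r(a)/c)_{a\in\mathcal F}$ lay outside its closure. A separating hyperplane would then give a prior $\pi$ on $\mathcal F$ with
$$\operatorname{mmse}(M\theta\mid X)\le\sum_a\pi(a)r(a)<c\operatorname{mmse}(M\theta\mid Y),$$
contrary to the hypothesis.

The sets $C_{a,\epsilon}$ therefore have the finite intersection property, and by compactness they share an element $T$. Take $\tilde\theta=M^+T$, where $M^+$ is the pseudoinverse. □

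### 4.2 Proof of Lemma 10

**An approximate simulation.** Define
$$u_x(y)=\min_b\Big\{\ell_x(b)+\tfrac32(b-y)^2\Big\},\qquad z(y)=\int e^{u_x(y)}\,d\lambda(x).$$
By (5), $\ell_x(y)-\ell_x'(y)^2/4\le u_x(y)\le\ell_x(y)$. Jensen's inequality and (5) then give $e^{-1/4}\le z\le1$. Let $K(y,\cdot)$ have density $e^{u_x(y)}/z(y)$.

Each $\tilde X_j$ then has density $e^{\ell_x(a)}J_x(a)$, where
$$J_x(a)=\sqrt{\frac3{2\pi}}\int\frac{e^{H(y,a)}}{z(y)}\,dy,\qquad H(y,a)=u_x(y)-\tfrac32(y-a)^2-\ell_x(a).$$

The minimizer $b=b(y)$ in $u_x$ is the unique solution of $\ell_x'(b)=3(y-b)$. Thus $u_x'=3(y-b)$ and
$$u_x''=\frac{3\ell_x''(b)}{3+\ell_x''(b)}\in[-3/2,0].$$
At $y_*=a+\ell_x'(a)/3$ we have $b=a$, so both $H$ and $\partial_yH$ vanish there. Consequently
$$-\tfrac94(y-y_*)^2\le H(y,a)\le-\tfrac32(y-y_*)^2 .$$
Hence $\sqrt{2/3}\le J_x\le e^{1/4}$. Moreover, the measure in $y$ whose total mass defines $J_x(a)$ is dominated by $e^{1/4}\mathcal N(y_*,1/3)$.

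**Derivatives.** Since $e^{\ell_x}J_x$ is an everywhere finite Gaussian convolution, we may differentiate under the integral. We have $\partial_aH=3(y-y_*)$ and $\partial_a^2H\in[-3,-2]$. Bounding positive and negative contributions separately gives
$$|J_x'|\le e^{1/4}\sqrt{3/(2\pi)}<0.9,\qquad|J_x''|\le3e^{1/4}<4 .$$
So $\rho_x=1/J_x$ takes values in $[e^{-1/4},\sqrt{3/2}]$, an interval of length less than $1/2$. It satisfies
$$|\rho_x'|\le1.35,\qquad|\rho_x''|\le\tfrac32\cdot4+2(0.9)^2(3/2)^{3/2}<9 .$$

**Making the simulation exact.** Put
$$q_{x_1,x_2}(a)=\tfrac12\big(1+\rho_{x_1}(a)-\rho_{x_2}(a)\big)\in[1/4,3/4].$$
Select $\tilde X_1$ with probability $q_{\tilde X_1,\tilde X_2}(a)$, and $\tilde X_2$ otherwise. We have $\mathbb E\rho_{\tilde X_j}(a)=\int e^{\ell_x(a)}d\lambda(x)=1$. The selected variable therefore has density
$$e^{\ell_x(a)}J_x(a)\Big(\mathbb E\,q_{x,\tilde X_2}(a)+\mathbb E\big[1-q_{\tilde X_1,x}(a)\big]\Big)=e^{\ell_x(a)}J_x(a)\rho_x(a)=e^{\ell_x(a)} .$$

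Finally, let $\phi(a)$ be the standard normal quantile of $q(a)=q_{x_1,x_2}(a)$, so that $\mathbb P(\phi(a)+Z>0)=q(a)$. Then $|\phi|\le0.68$ and $\varphi(\phi)\ge0.31$. From $|q'|\le1.35$ and $|q''|\le9$ we get
$$|\phi'|=\frac{|q'|}{\varphi(\phi)}\le5,\qquad|\phi''|=\Big|\frac{q''}{\varphi(\phi)}+\phi\,(\phi')^2\Big|\le50 .$$
Hence $\psi_{x_1,x_2}(u):=\phi(u/5)$ is tame. □

### 4.3 Proof of Theorem 3

**(a)** For a finitely supported prior, the construction of Section 3.2 and the second claim of Lemma 12 give
$$I(\eta;X)\le I(\eta;S)+I(\eta;5\eta+Z\mid S)=I(\eta;\sqrt{31}\,\eta+Z)\le I(\eta;Y).$$

For a general prior $\pi$, let $\pi_N$ be the empirical law of $N$ independent draws from $\pi$. By (6), $a\mapsto P_a$ is continuous in total variation. So the joint laws of $(\eta,X)$ under $\pi_N$ converge weakly to that under $\pi$, almost surely. Lower semicontinuity of mutual information, Fatou's lemma and concavity in the prior give
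$$I_\pi(\eta;X)\le\liminf_N\mathbb E\,I_{\pi_N}(\eta;X)\le\liminf_N\mathbb E\,I_{\pi_N}(\eta;Y)\le I_\pi(\eta;Y).$$
Both observations depend on $\theta$ only through $\eta$, which proves (a).

**(b)** Let $U=\sqrt{L/s}\,M\hat\theta$. For $a$ in the column space of $M$, let $q(a)$ be the smallest radius such that $P_a(\|U-a\|\le q(a))\ge1-\varepsilon$. Continuity in total variation makes $q$ lower semicontinuous. Let $B_a$ and $2B_a$ be the closed balls about $a$ of radii $q(a)$ and $2q(a)$.

Data processing and (6) give $(1-\varepsilon)\log\frac1{P_a(U\in B_b)}\le\frac12\|b-a\|^2+\log2$. Therefore

$$P_a(U\in B_b)\ge\frac13\exp\Big(-\frac{\|b-a\|^2}{2(1-\varepsilon)}\Big).\tag{8}$$

We construct a net $\mathcal A$ such that the balls $2B_b$, $b\in\mathcal A$, are disjoint and every $a$ is within $6q(a)$ of $\mathcal A$.

- If $B_a\cap B_b=\emptyset$, then $P_a$ and $P_b$ are at total variation distance at least $1/2$. Pinsker's inequality gives $\|a-b\|\ge1$. So the closed set $\{q\le1/8\}$ splits into compact clusters of diameter at most $1/4$, at mutual distance at least 1.
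- Select a minimizer of $q$ in each cluster. The doubled balls of these points are disjoint. For each $a$ in a cluster, $B_a$ meets the ball of the selected point, so $a$ is within $2q(a)$ of that point.
- For $j=0,1,\dots$ in turn, add a maximal family of points with $2^{j-3}<q\le2^{j-2}$ that keeps the doubled balls disjoint. For any $a$ in this range, $2B_a$ meets some selected $2B_b$ with $q(b)\le2q(a)$. Then $\|a-b\|\le6q(a)$.

Summing (8) over $b\in\mathcal A$ shows that bounded sets contain finitely many points of $\mathcal A$. Let $T$ be a point of $\mathcal A$ nearest to $Y$, with ties broken by a fixed enumeration. Define $\tilde\theta=\sqrt{s/L}\,M^+T$.

Fix the true value $a$. If $t<q(a)$, then $P_a(\|U-a\|>t)>\varepsilon$ and the claim holds. Otherwise choose $b_0\in\mathcal A$ with $D_0:=\|b_0-a\|\le6t$. Consider any $b\in\mathcal A$ with $D:=\|b-a\|>6t/\varepsilon$, so that $D_0<\varepsilon D$.

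The event $T=b$ forces $2\sqrt\tau\langle Z,b-b_0\rangle\ge D^2-D_0^2$. Since $\|b-b_0\|\le D+D_0$, the Gaussian tail bound and (8) give
$$\mathbb P_a(T=b)\le\exp\Big(-\frac{(D-D_0)^2}{8\tau}\Big)\le\exp\Big(-\frac{D^2}{2(1-\varepsilon)}\Big)\le3P_a(U\in B_b).$$
Since $b_0\notin2B_b$, we have $2q(b)<D+D_0$. The distance from $a$ to $B_b$ thus exceeds $(D-D_0)/2>t$. Summing over these disjoint balls gives
$$\mathbb P_a(\|T-a\|>6t/\varepsilon)\le3P_a(\|U-a\|>t),$$
and $3\le1/\varepsilon$. □

### 4.4 Proof of Theorem 4

Let $\Pi$ be the projection onto the column space of $M$. Choose a Gaussian prior under which $\eta=M\theta\sim\mathcal N(0,\beta^2\Pi)$. Fix $i$ with $\Pi_{ii}>0$; the other rows of $M$ are zero. Put $u=\Pi e_i/\Pi_{ii}$, so that $\|u\|^2=1/\Pi_{ii}$. The vector $\zeta=\eta-\eta_iu$ is uncorrelated with $\eta_i$, and hence independent of it.

Given $(X,\zeta)$, the density of $\eta_i$ is $e^{-V}$, where
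$$V''(t)=\frac1{\beta^2\Pi_{ii}}+\frac1s\sum_ju_j^2\,\Phi''(\zeta_j+tu_j).$$
As $V''$ lies between two positive constants, integration by parts shows that this density has Fisher information $\mathcal J=\int V''e^{-V}$. Stam's inequality [10] states that its entropy satisfies $e^{2h}\ge2\pi e/\mathcal J$.

Let $L_\beta=\max_{j:\Pi_{jj}>0}\mathbb E\Phi''(\eta_j)$, and note that $u_j=0$ when $\Pi_{jj}=0$. Conditioning reduces entropy, so Jensen's inequality gives, for any estimator,
$$e^{2h(\eta_i\mid m_i^\top\hat\theta)}\ge e^{2h(\eta_i\mid X,\zeta)}\ge\frac{2\pi e}{\mathbb EV''(\eta_i)}\ge\frac{2\pi e\,\Pi_{ii}}{\beta^{-2}+L_\beta/s}.$$
Sum over $i$, use $\operatorname{tr}\Pi=\operatorname{rank}M$ and $L_\beta\le L$, and let $\beta\to\infty$. This proves the bound.

If $\Phi''\not\equiv L$, then $L-\Phi''$ is bounded away from zero on some interval. Hence $L_\beta\le L-c_0/\beta$ for some $c_0>0$ and all large $\beta$. Then $\beta^{-2}+L_\beta/s<L/s$ for large $\beta$, and the inequality is strict. If $\Phi''\equiv L$, least squares has constant risk $s\operatorname{rank}(M)/(Ln)$, which forces equality throughout. □

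### 4.5 Proof of Proposition 6

**(a)** Take $M=s=1$ and a large integer $N$. Let $\lambda$ be counting measure on $(\mathbb Z+\frac12)/N$, and let $g(x)=e^{-x^2/2}$. Poisson summation gives
$$\Phi(a)=\frac{a^2}2+\log(N\sqrt{2\pi})+\log\Big(1+2\sum_{j\ge1}(-1)^je^{-2\pi^2j^2N^2}\cos(2\pi jNa)\Big).$$
Thus $L:=\sup\Phi''=1+O(N^2e^{-2\pi^2N^2})$.

Let $\Theta=\{\pm b\}$ with $b=N^2$, and note that the lattice is invariant under translation by $b$. Every negative lattice point satisfies $(x-b)^2\ge x^2+b^2+N$. So the estimator $b\operatorname{sign}(X)$ has risk at most $4b^2e^{-(b^2+N)/2}$. In the Gaussian model, reduction to testing gives
$$G(1,\Theta;1/L)\ge b^2\,\mathbb P(Z>b\sqrt L)\sim b\,e^{-b^2/2}/\sqrt{2\pi}.$$
The ratio is $O(N^2e^{-N/2})$, which tends to zero.

**(b)** Let $B$ be uniform on $\{0,1\}$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Put $\eta_0=\epsilon B$ and $\eta_i=B\sigma_i/\sqrt N$ for $1\le i\le N$. Call $\mathbb E\|\eta-\mathbb E\eta\|^2-\operatorname{mmse}(\eta\mid\cdot)$ the *gain* of an observation.

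The statistic $N^{-1/2}\sum_{i\ge1}X_i$ equals $B$ plus standard Gaussian noise. Linear estimation of $\eta_0$ from it shows that the gain of $X$ is at least $\epsilon^2/20$.

For $Y$, coordinates $1,\dots,N$ contribute a total gain of $O(1/N)$, even if $B$ is revealed. The $\chi^2$-divergence between the laws of $(Y_1,\dots,Y_N)$ given $B=1$ and given $B=0$ is $\cosh^N(1/(\tau N))-1$, which tends to zero. As $N\to\infty$, the gain of $Y$ therefore converges to $\epsilon^2\operatorname{Var}(\mathbb E[B\mid Y_0])$. This is $o(\epsilon^2)$ as $\epsilon\to0$. Choosing $\epsilon$ small and then $N$ large proves the claim. □
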